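\documentclass[leqno,12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ray}{\mathcal{R}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Which poles can be guaranteed by one gain formula $K(A,B)$ for all controllable pairs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The poles of a controllable pair $(A,B)$ with $N\geq2$ states and $M$ inputs can be placed at will. Munteanu gave one explicit gain formula which shifts them to the left for every such pair. We ask where a formula, continuous on the set of all controllable pairs, can keep the poles. Given real numbers $\mu_1\leq\dots\leq\mu_N$ and $\eps>0$, we construct a real-analytic formula whose poles are real and satisfy
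$$\mu_j-\eps\leq\lambda_j\leq\mu_{\min(j+M-1,\,N)}+\eps .$$
For $M\geq2$, we show that no continuous formula keeps the poles in separate groups, unless the pairs are real, $M=2$ and $N$ is odd. We deduce, for $M\geq2$, the complete list of characteristic polynomials which continuous formulas can approximate uniformly. These are $(s-a)^N$ and, in the exceptional case only, $(s-a)\left((s-\alpha)^2+\beta^2\right)^{(N-1)/2}$ with $a,\alpha,\beta$ real. All of them are approximated by rational variants of Munteanu's gain.
\end{abstract}

\section{Introduction}

Let $\F$ be $\R$ or $\C$, let $A\in\F^{N\times N}$ and $B\in\F^{N\times M}$, and consider the system
\begin{equation}\label{sys}\dot x(t)=Ax(t)+Bu(t),\quad t>0.\end{equation}
The feedback $u=Kx$ turns \eqref{sys} into $\dot x=(A+BK)x$, and the eigenvalues of $A+BK$ are called the poles. For a controllable pair, any monic polynomial of degree $N$ over $\F$ is the characteristic polynomial of some $A+BK$, see \cite{W}. When $M=1$, Ackermann's formula gives this $K$ as a rational function of $(A,B)$. When $M\geq2$, the usual constructions select columns of the Kalman matrix, and the selection jumps as the pair varies.

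Munteanu \cite{M} proposed the gain
\begin{equation}\label{mun}
K=-B^*\sum_{k=1}^N(A^*+\gamma_kI)^{-1}\Big\{\sum_{k=1}^N(A+\gamma_kI)^{-1}BB^*(A^*+\gamma_kI)^{-1}\Big\}^{-1},
\end{equation}
where $0<\gamma_1<\dots<\gamma_N$ and each $A+\gamma_kI$ is invertible. No selection is involved. The computation in \cite{M} implies that the poles lie in $[-\gamma_N,-\gamma_1]$, an interval which may be as short as we like. With one input they are exactly the numbers $-\gamma_k$; compare \cite[Proposition 4.1]{MK}. This suggests a question. With several inputs, can \eqref{mun}, or any other formula valid for all controllable pairs, hold the poles near \emph{different} prescribed points?

We answer it for all $N,M\geq2$ and both fields (Corollary \ref{cor} below). The answer is no, except for real systems with two inputs and an odd number of states. There, a version of \eqref{mun} with non-real $\gamma_k$ isolates one real pole and two conjugate clusters, and no finer separation is possible. For instance, with three real states and two inputs, a formula can hold the poles near $-1,-1\pm i$, or near $-1,-2,-2$, but not near $-1,-2,-3$. We also show that little is lost by this obstruction: up to an arbitrarily small error, any list of real targets can be met within $M-1$ places in the list (Theorem \ref{t1}).

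The closest earlier work concerns families of systems and systems over rings. Continuous stabilizing gains with a prescribed decay rate are classical, see the survey \cite{S}. Pole placement for families is known under additional hypotheses. The recent paper \cite{SW} treats constant Hermite indices, as well as complex families over an interval or a circle, and leaves aside general parameter sets. Arbitrary pole assignment fails in general, by the two-state examples of Bumby, Sontag, Sussmann and Vasconcelos \cite{BSSV} and of Tannenbaum \cite{T}; see also \cite{BKU}. The case $N=2$ of our Theorem \ref{t3} is close to these examples, and we borrow from them the idea of looking at the pairs where $B$ has rank one. To our knowledge, the classification in every dimension, the exceptional case and the interlacing theorem are new. Our positive results apply, by composition, to every continuous family of controllable pairs, with no condition on the indices or on the parameter set.

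\section{Theory and the main results}

Throughout, $N\geq2$ and $P^*=\overline P^\top$. We denote by $\Sigma$ the open set of controllable pairs in $\F^{N\times N}\times\F^{N\times M}$. By the Hautus test, $(A,B)\notin\Sigma$ if and only if $w^*A=\lambda w^*$ and $w^*B=0$ for some $\lambda\in\C$ and $w\in\C^N\setminus\{0\}$.

If $\F=\C$, then $\Sigma$ is connected, being the complement of a proper algebraic set. If $\F=\R$, then $\Sigma$ is connected for $M\geq2$ and simply connected for $M\geq3$, because its complement is an algebraic set of codimension at least $M$. Indeed, for real $\lambda$ the Hautus test imposes $N+M$ independent linear conditions, which depend on $N$ real parameters $(\lambda,[w])$. For non-real $\lambda$ both numbers double.

\begin{definition}
A \emph{gain formula} is a continuous map $K:\Sigma\to\F^{M\times N}$. It is \emph{analytic} if it is real-analytic. It is \emph{rational} if its entries are quotients of polynomials in the real and imaginary parts of $(A,B)$, with denominators which do not vanish on $\Sigma$. We write $F=A+BK(A,B)$. The \emph{pole set} of $K$ is
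$$\{(A,B,\lambda)\in\Sigma\times\C:\ \det(\lambda I-F)=0\},$$
and a \emph{group} of poles is a non-empty, open and closed subset of the pole set.
\end{definition}

Let $M\geq2$. Since roots vary continuously and $\Sigma$ is connected, a group contains the same number of poles over every pair, counted with multiplicity. We call this number its \emph{size}. Hence the pole set has at most $N$ connected components, and each is a group. Note that groups are allowed to move with the pair.

The main results are the following three theorems.

\begin{theorem}\label{t1}
Let $M\geq1$, let $\mu_1\leq\dots\leq\mu_N$ be real, and put $\mu_j=\mu_N$ for $j>N$. For every $\eps>0$ there is an analytic gain formula such that, for all $(A,B)\in\Sigma$, the matrix $F$ is diagonalizable with real eigenvalues $\lambda_1\leq\dots\leq\lambda_N$, and
$$\mu_j-\eps\leq\lambda_j\leq\mu_{j+M-1}+\eps,\qquad j=1,\dots,N.$$
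\end{theorem}

By the \emph{exceptional case} we mean $\F=\R$, $M=2$ and $N=2m+1$.

\begin{theorem}\label{t2}
In the exceptional case, let $a,\alpha\in\R$, $\beta\geq0$ and $\eps>0$. There is a rational gain formula such that, for all $(A,B)\in\Sigma$, one pole equals $a$, another $m$ lie within $\eps$ of $\alpha+i\beta$, and the remaining $m$ lie within $\eps$ of $\alpha-i\beta$.
\end{theorem}

\begin{theorem}\label{t3}
Let $M\geq2$, and assume that the pole set of a gain formula is disconnected. Then we are in the exceptional case. Moreover, either there are two components, of sizes $1$ and $2m$, or there are three components, of sizes $1,m,m$, lying respectively on the real axis, in the open upper half-plane and in the open lower half-plane.
\end{theorem}

All our constructions start from a weighted form of \eqref{mun}. Let $\Omega\subset\C$ be a finite set with at least $N$ points, with $\overline\Omega=\Omega$ if $\F=\R$. For $\omega\in\Omega$ put $d_\omega=\det(A-\omega I)$ and $X_\omega=\adj(A-\omega I)B$, and set
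\begin{equation}\label{KO}
C_\Omega=\sum_{\omega\in\Omega}X_\omega X_\omega^*,\qquad K_\Omega=-\sum_{\omega\in\Omega}d_\omega X_\omega^*\,C_\Omega^{-1}.
\end{equation}
For $\Omega=\{-\gamma_1,\dots,-\gamma_N\}$, this is \eqref{mun} with the terms of both sums multiplied by $|d_\omega|^2$. The weights remove the restriction on the spectrum of $A$. Indeed, if $z^*C_\Omega z=0$, then the polynomial $z^*\adj(A-sI)B$ has degree less than $N$ and vanishes on $\Omega$. So $z^*(A-sI)^{-1}B\equiv0$, and $z=0$ by controllability. Thus $C_\Omega$ is positive definite and $K_\Omega$ is a rational gain formula. It satisfies
\begin{equation}\label{eqv}K_\Omega(SAS^{-1},SB)=K_\Omega(A,B)S^{-1},\qquad S\in GL_N(\F).\end{equation}
Since $AX_\omega-d_\omega B=\omega X_\omega$, we get, as in \cite{M},
\begin{equation}\label{FC}(A+BK_\Omega)C_\Omega=\sum_{\omega\in\Omega}\omega X_\omega X_\omega^*.\end{equation}
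Evaluating both sides on a left eigenvector shows that the poles of $K_\Omega$ lie in the convex hull of $\Omega$.

Call a monic polynomial $p\in\F[s]$ of degree $N$ \emph{approximable} if, for every $\eps>0$, there is a gain formula whose poles can be matched, at every pair, with the roots of $p$ to within $\eps$.

\begin{corollary}\label{cor}
(i) Let $M\geq2$. The approximable polynomials are $(s-a)^N$ with $a\in\F$ and, in the exceptional case, $(s-a)((s-\alpha)^2+\beta^2)^m$ with $a,\alpha,\beta\in\R$. There are no others, and rational formulas suffice.

(ii) Let $M=2$, outside the exceptional case. Let $[a_j,b_j]$, $j=1,\dots,N$, be real intervals with $a_1\leq\dots\leq a_N$. Gain formulas with real ordered poles $\lambda_j\in[a_j-\eps,b_j+\eps]$ exist for every $\eps>0$ if and only if $a_{j+1}\leq b_j$ for all $j<N$.
\end{corollary}

\begin{proof}
(i) For $(s-a)^N$ take $K_\Omega$ with $\Omega\subset a+[0,\eps]$. For the other polynomials use Theorem \ref{t2}. Conversely, when $\eps$ is small, each distinct root of an approximable $p$ gives a group whose size is the multiplicity of that root. If $\F=\R$, conjugate roots give conjugate groups. Groups are unions of components, so Theorem \ref{t3} leaves only the listed polynomials.

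(ii) For sufficiency, apply Theorem \ref{t1} with $\mu_j=a_j$. If $b_j<a_{j+1}$ and $\eps$ is small, then $\lambda_1,\dots,\lambda_j$ form a group, contrary to Theorem \ref{t3}.
\end{proof}

So the shift of the index in Theorem \ref{t1} cannot be reduced when $M=2$. We turn to the proofs. Each theorem is first deduced from its main ingredients, which are proved right after.

\bigskip
\noindent\textbf{Proof of Theorem \ref{t1}.}
Call $(K,C)$ a \emph{design} if $K$ is an analytic gain formula, $C:\Sigma\to\F^{N\times N}$ is analytic and positive definite, and $FC$ is Hermitian. Then $F^*$ is self-adjoint for the scalar product $w^*Cz$. Hence $F$ is diagonalizable, and its poles $\lambda_1\leq\dots\leq\lambda_N$ are the min-max values of the quotient
$$\Ray(z)=\frac{z^*FCz}{z^*Cz}.$$
By \eqref{FC}, $(K_\Omega,C_\Omega)$ is a design whenever $\Omega\subset\R$.

We claim that, for $n=1,\dots,N$ and every $\eps>0$, there is a design with
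\begin{equation}\label{ind}
\lambda_N\leq\mu_n\quad\text{and}\quad\mu_{\min(j,n)}-\eps\leq\lambda_j\leq\mu_{j+M-1}+\eps\ \text{ for all }j.
\end{equation}
The case $n=N$ is the theorem. For $n=1$, take $\Omega\subset[\mu_1-\eps,\mu_1]$.

Assume \eqref{ind} for some $n<N$. If $\mu_{n+1}=\mu_n$, there is nothing to do. Otherwise apply Lemma \ref{lift} below with $a=\mu_n$, $b=\mu_{n+1}$ and $k=n+1-M$. No pole decreases, all stay at most $\mu_{n+1}$, and those of index $j\geq n+1$ become at least $\mu_{n+1}-\eps$. Those of index $j\leq k$ increase by at most $\eps$, while for $j>k$ we have $\mu_{n+1}\leq\mu_{j+M-1}$. This gives \eqref{ind} for $n+1$, with $2\eps$ in place of $\eps$. \hfill$\square$

\begin{lemma}\label{lift}
Let $(K,C)$ be a design whose poles $\lambda_j$ lie in a fixed interval $[c,a]$. Let $b>a$, $\eps>0$, and let $k\leq N-M$ be an integer. Then there is a design whose poles $\lambda_j'$ satisfy, on all of $\Sigma$,
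$$\lambda_j\leq\lambda_j'\leq b\ \ (\text{all }j),\qquad\lambda_j'\geq b-\eps\ \ (j\geq k+M),\qquad\lambda_j'\leq\lambda_j+\eps\ \ (j\leq k).$$
\end{lemma}

\begin{proof}
Fix a constant $\Lambda\geq1$ so large that $\eta=2^N/\Lambda$ satisfies $\eta(b-c)\leq\eps/2$. Put $\delta=(b-a)/\Lambda$, so that $\delta\leq\eps/2$ and $a\leq b-\delta$. Let $(K_2,C_2)=(K_\Omega,C_\Omega)$ with $\Omega\subset[b-\delta,b]$, and let $F_2=A+BK_2$. If $k\leq0$, this design has the required properties. So let $k\geq1$.

We first change the weights of the given design. Put
$$\kappa_+=\tr(CC_2^{-1}),\quad\kappa_-=\frac1{\tr(C_2C^{-1})},\quad T=\frac2\eps\log\frac{\kappa_+}{\kappa_-},\quad C_1=e^{-TF}C.$$
These are analytic on $\Sigma$. We have $\kappa_-C_2\leq C\leq\kappa_+C_2$, and $T>0$ because $\kappa_+/\kappa_-\geq N^2$. The pair $(K,C_1)$ is a design with the same poles as $(K,C)$. If $z_i$ are the coordinates of $z$ in a $C$-orthonormal eigenbasis of $F^*$, then
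\begin{equation}\label{coord}
\begin{gathered}
z^*Cz=\sum_i|z_i|^2,\qquad z^*C_1z=\sum_ie^{-T\lambda_i}|z_i|^2,\\
z^*FC_1z=\sum_i\lambda_ie^{-T\lambda_i}|z_i|^2.
\end{gathered}
\end{equation}

Let $q(z)=z^*C_1z/z^*C_2z$, and let $\rho_1\geq\dots\geq\rho_N>0$ be the eigenvalues of $C_2^{-1}C_1$. At a given pair, let $W_j$ be a subspace of dimension $j$ on which $q\geq\rho_j$. We show that
\begin{equation}\label{drop}\rho_k\geq\Lambda^2\rho_{k+M}.\end{equation}
This estimate is of the type known for matrices with low displacement rank \cite{BT}. For $z\in\ker B^*$, the vector $y=(A^*-bI)z$ equals both $(F^*-bI)z$ and $(F_2^*-bI)z$. Hence
$$y^*C_1y\geq(b-a)^2z^*C_1z,\qquad y^*C_2y\leq\delta^2z^*C_2z.$$
So $z\mapsto y$ is injective on $\ker B^*$, and $q(y)\geq\Lambda^2q(z)$. The image of $W_{k+M}\cap\ker B^*$ has dimension at least $k$, and $q\geq\Lambda^2\rho_{k+M}$ on it. This proves \eqref{drop}.

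Let $\sigma_i$ be the $i$-th elementary symmetric function of $\rho_1,\dots,\rho_N$, with $\sigma_0=1$. It is analytic on $\Sigma$, and $\rho_1\cdots\rho_i\leq\sigma_i\leq2^N\rho_1\cdots\rho_i$. By \eqref{drop}, the analytic function $t=\sigma_k/(\Lambda\sigma_{k-1})$ therefore satisfies
\begin{equation}\label{tt}t\leq\eta\rho_k,\qquad\rho_{k+M}\leq\eta t.\end{equation}
Define
$$C'=C_1+tC_2,\qquad K'=(KC_1+tK_2C_2)(C')^{-1}.$$
Then $(A+BK')C'=FC_1+tF_2C_2$, so $(K',C')$ is a design. Its quotient is
$$\Ray'=(1-\theta)\Ray_1+\theta\Ray_2,\qquad\theta=\frac t{q+t},$$
where $\Ray_1\in[c,a]$ and $\Ray_2\in[b-\delta,b]$ are the quotients of $(K,C_1)$ and $(K_2,C_2)$. In particular $\Ray_1\leq\Ray'\leq b$, which gives the first assertion.

There is a subspace of dimension $N-k-M+1$ on which $q\leq\rho_{k+M}$. On it, $1-\theta\leq\eta$ by \eqref{tt}, so $\Ray'\geq b-\delta-\eta(b-c)\geq b-\eps$. This gives the second assertion.

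Finally, let $j\leq k$. By \eqref{coord}, $q\geq\kappa_-e^{-T\lambda_j}$ on the span of the first $j$ eigenvectors of $F^*$. Hence $\rho_j\geq\kappa_-e^{-T\lambda_j}$. For non-zero $z\in W_j$, Jensen's inequality and \eqref{coord} yield
$$e^{T\Ray_1(z)}\leq\frac{z^*Cz}{z^*C_1z}\leq\frac{\kappa_+}{q(z)}\leq\frac{\kappa_+}{\kappa_-}e^{T\lambda_j}=e^{T(\lambda_j+\eps/2)}.$$
Also $\theta\leq t/\rho_k\leq\eta$ on $W_j$. Thus $\Ray'\leq\lambda_j+\eps/2+\eta(b-c)\leq\lambda_j+\eps$ on $W_j$, which gives the third assertion.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t2}.}
Choose $\beta<t_1<\dots<t_N<\beta+\eps$, let $\Omega=\{\alpha\pm it_k:\ 1\leq k\leq N\}$, and let $F=A+BK_\Omega$. This matrix is real, and its poles lie on the segment from $\alpha-it_N$ to $\alpha+it_N$. By Lemma \ref{gap} below, the disc $|s-\alpha|<t_1$ contains at most two of them. The poles outside the disc are not real, so their number is even. As $N$ is odd, the disc contains exactly one pole. Therefore $\alpha$ is a simple pole, and each of the segments $\alpha\pm i[t_1,t_N]$ contains exactly $m$ poles.

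It remains to move the simple pole to $a$. The matrix $\Pi=\adj(F-\alpha I)$ has rank one. Its rows are multiples of a row $w^\top\neq0$ with $w^\top F=\alpha w^\top$, and $B^\top w\neq0$ by the Hautus test for $(F,B)$. So
$$K=K_\Omega+(a-\alpha)\frac{B^\top\Pi^\top\Pi}{\tr(B^\top\Pi^\top\Pi B)}=K_\Omega+(a-\alpha)\frac{B^\top ww^\top}{\|B^\top w\|^2}$$
is a rational gain formula. The matrix $A+BK$ agrees with $F$ on the invariant hyperplane $w^\perp$, and $w^\top(A+BK)=aw^\top$. Hence $\alpha$ is replaced by $a$, and the other poles stay where they are. \hfill$\square$

\medskip
The lemma just used is an analogue of the classical bound on the number of zeros of an orthogonal polynomial in a gap of the measure, see \cite{Sz,DPS}.

\begin{lemma}\label{gap}
If $\Omega$ lies on a straight line, then an open disc which does not meet $\Omega$ contains at most $M$ poles of $K_\Omega$, counted with multiplicity.
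\end{lemma}

\begin{proof}
Let the disc have center $c$ and radius $r$, and put $|z|_\Omega^2=z^*C_\Omega z$ on $\C^N$. Write the line as $c_0+c_1\R$. By \eqref{FC}, $c_1^{-1}(F-c_0I)C_\Omega$ is Hermitian, so $F^*$ is normal for the norm $|\cdot|_\Omega$. If $B^*z=0$, then $F^*z=A^*z$ and $X_\omega^*A^*z=\overline\omega X_\omega^*z$. Hence
$$|(F-cI)^*z|_\Omega^2=\sum_{\omega\in\Omega}|\omega-c|^2\|X_\omega^*z\|^2\geq r^2|z|_\Omega^2.$$
If the disc contained $M+1$ poles, the opposite strict inequality would hold for all non-zero $z$ in a subspace of dimension $M+1$. Such a subspace meets $\ker B^*$ non-trivially, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t3}.}
We begin with three remarks. First, a group of size $r$ determines a monic factor of $\det(sI-F)$ and a spectral projection $P$, both continuous on $\Sigma$. The range $E$ of $P$ is a vector bundle of rank $r$, and $(F|_E,PB)$ is controllable. Second, by adding zero columns to $B$, a gain formula yields one for any smaller number of inputs, and groups keep their sizes. Third, if $\F=\R$, conjugation permutes the components of the pole set. A component which is not mapped to itself contains no real pole, and so lies in an open half-plane. We call a group \emph{real} if it is invariant under conjugation; then its factor, $P$ and $E$ are real. A minimal real group consists of one component or of two conjugate components.

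If $\F=\C$, Lemma \ref{div}(a) below shows that every group has size $N$, so the pole set is connected.

Let $\F=\R$ and let $N$ be even. By Lemma \ref{real}(b), the whole pole set is a minimal real group. By Lemma \ref{real}(a), it does not consist of two conjugate components. So it is connected.

Let $\F=\R$ and $N=2m+1$. We claim that a proper real group has size $1$ or $2m$. If not, it or its complement has size $2r+1$ with $1\leq r\leq m-1$. Pass to two inputs, and let $P,E$ belong to the group of size $2r+1$. Put $\alpha=1+\|F\|$, a continuous function on $\Sigma$, and $\Omega=\{\pm i,\dots,\pm Ni\}$. Apply \eqref{KO} to the pair $(F|_E-\alpha I,PB)$. By \eqref{eqv}, the resulting map $K_E:E\to\R^2$ does not depend on the choice of a basis of $E$. So $K+K_EP$ is a gain formula.

Its closed-loop matrix agrees with $F$ on $\ker P$, where all poles have real part at most $\alpha-1$. On the quotient by $\ker P$ it induces $F|_E+PBK_E$. By the proof of Theorem \ref{t2}, this map has the simple pole $\alpha$ and $r$ poles on each of the segments $\alpha\pm i[1,N]$. We have produced a group of size $r$ in the upper half-plane. By Lemma \ref{div}(b), $m$ divides $r$, which is absurd. The claim follows.

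By the claim, the sizes of the minimal real groups are $(N)$, or $(1,2m)$, or $(1,1,1)$ with $N=3$. In the first case the pole set is connected, since $N$ is odd. Lemma \ref{real}(c) excludes the third case. In the second case, Lemma \ref{real}(d) gives $M=2$, and the group of size $2m$ consists of one component or of two conjugate ones. \hfill$\square$

\begin{lemma}\label{div}
Let $M=2$, and let a gain formula have a group of size $r$. Then $n$ divides $r$ in each of the following cases:

(a) $\F=\C$ and $N=n$;

(b) $\F=\R$, $N=2n+1$, and the group lies in the open upper half-plane.
\end{lemma}

\begin{proof}
We compute one winding number in two ways. Let $g\in GL_n(\C)$, and let $\nu\in\C^n$ have distinct entries in the upper half-plane. The set of all such $(g,\nu)$ is connected. The set
$$Z=\{(z,h)\in\C^n\times[0,\infty):\ h>0\ \text{ or }\ z_1\cdots z_n\neq0\}$$
is star-shaped about $(0,1)$. For $(z,h)\in Z$ define $A$ and $B=[b_1\,|\,b_2]$ by
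\begin{equation}\label{fam}
\begin{aligned}
&\text{(a)}&&A=g\diag(\nu)g^{-1},&&b_1=gz,&&b_2=hg\nu;\\
&\text{(b)}&&A=g\diag(\nu)g^{-1}\oplus0,&&b_1=gz\oplus1,&&b_2=hg\nu\oplus0.
\end{aligned}
\end{equation}
In case (b) we have identified $\R^N$ with $\C^n\oplus\R$ in order to write down a real pair. In both cases $A$ has simple eigenvalues, and the Hautus test shows that the pair is controllable.

Fix $(g,\nu)$. The complex bundle $E\subset\C^N$ of the group is trivial over $Z$. In a trivialization, put
$$\Delta(v)=\det[v\,|\,Fv\,|\dots|\,F^{r-1}v],\qquad v\in E.$$
When $h=0$ we have $b_2=0$, so $\Delta(Pb_1)\neq0$. Let $w_j$ be the winding number of this function on $(\C\setminus\{0\})^n$ with respect to $z_j$. It does not depend on the trivialization, because $Z$ is contractible. It is locally constant in $(g,\nu)$, as one sees by trivializing over the product of $Z$ with a small ball. Hence it is constant. Permuting simultaneously the columns of $g$ and the entries of $\nu$ and $z$ does not change $(A,B)$. Therefore $w_1=\dots=w_n$. It follows that, along a loop in $\{h=0\}$ on which each $z_j$ winds once around $0$, the winding number of $\Delta(Pb_1)$ is $nw_1$.

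Now consider the disc $x^2+y^2\leq1$ and put $h=1-x^2-y^2$. Put $z_j=(x+iy)\nu_j$ in case (a), and $z_j=x+y\nu_j$ in case (b). On the boundary circle each $z_j$ winds once around $0$. We look for a continuous section $v$ of $E$ over the disc, and polynomials $\psi,\varphi$, such that
\begin{equation}\label{cyc}Pb_1=\psi(F)v,\qquad Pb_2=\varphi(F)v.\end{equation}
In case (a), take $v=Pg\nu$ and the constant polynomials $\psi=x+iy$, $\varphi=h$.

In case (b), we have $hAb_1=(xI+yA)b_2$. Substitute $A=F-BK$ and write $(\xi_1,\xi_2)^\top=K(hb_1-yb_2)$. This gives $\varphi(F)b_1=\psi(F)b_2$, where
$$\varphi(s)=hs-\xi_1,\qquad\psi(s)=x+\xi_2+ys.$$
Inside the disc, $\varphi\neq0$. On the boundary, $\xi_1=\xi_2=0$ and $\psi(s)=x+ys\neq0$. A non-zero real polynomial of degree at most one has no root in the upper half-plane, so its value at $F|_E$ is invertible. Set $v=\varphi(F|_E)^{-1}Pb_2$ where $\varphi\neq0$, and $v=\psi(F|_E)^{-1}Pb_1$ where $\psi\neq0$. These two open sets cover the disc, the definitions agree on their intersection, and \eqref{cyc} holds.

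By \eqref{cyc} and the controllability of $(F|_E,PB)$, we have $\Delta(v)\neq0$ on the whole disc. Moreover, $\Delta(Pb_1)=\det\psi(F|_E)\,\Delta(v)$. On the boundary, $\det\psi(F|_E)$ equals $(x+iy)^r$ in case (a). In case (b) it equals $\det(xI+yF|_E)$, and moving $F|_E$ linearly to $iI$ deforms it to $(x+iy)^r$ without zeros. So $\Delta(Pb_1)$ has winding number $r$, and $r=nw_1$.
\end{proof}

\begin{lemma}\label{real}
Let $\F=\R$ and $M\geq2$. Every gain formula has the following properties.

(a) Some pair has a real pole.

(b) If $N$ is even, there is no proper real group.

(c) If $N=3$, there are no three disjoint real groups.

(d) If $N$ is odd and $M\geq3$, there is no real group of size one.
\end{lemma}

\begin{proof}
For a controllable single-input pair, put $R(A,b)=[b\,|\,Ab\,|\dots|\,A^{N-1}b]$. Then $R(A,b)^{-1}AR(A,b)$ is the companion matrix of the characteristic polynomial of $A$. So these pairs are parametrized by $GL_N(\R)\times\R^N$. They form two components, distinguished by the sign of $\det R(A,b)$. If $B=[b\,|\,0]$, then
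\begin{equation}\label{uni}R(F,b)=R(A,b)U,\end{equation}
where $U$ is upper triangular with ones on the diagonal.

(a) Let $f=i$ on the upper half-plane and $f=-i$ on the lower one. If a real matrix $F$ has no real eigenvalue, then $f(F)$ is a complex structure on $\R^N$. It defines an orientation $o(F)=\pm1$, which is locally constant in $F$. Suppose that there is never a real pole. Then $o(F)$ is constant on $\Sigma$. For $B=[b\,|\,0]$, \eqref{uni} gives
$$o(F)=\sign\det R(A,b)\cdot o(F_c),$$
where $F_c$ is the companion matrix of $\det(sI-F)$. Monic real polynomials without real roots form a convex set, so $o(F_c)$ is constant. But $\det R(A,b)$ takes both signs, a contradiction.

For (b) and (c) we may take $M=2$. Both rest on the following observation. Let the pole set be partitioned into real groups, with factors $p_1,\dots,p_\ell$ of degrees $k_1,\dots,k_\ell$. Let $(A,B)\in\Sigma$ depend continuously on a point of a closed ball, with $B=[b\,|\,0]$ on the boundary sphere. Then \emph{the map $R(A,b)$ from the sphere to $GL_N(\R)$ is homotopic to a map into the block diagonal matrices with blocks of orders $k_1,\dots,k_\ell$.}

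Indeed, the bundles $E_i$ of the groups are trivial over the ball. Let $S$ be a continuous matrix whose columns list bases of $E_1,\dots,E_\ell$. Let $L$ be the matrix whose columns are the coefficient vectors of the polynomials $s^j\prod_{l\neq i}p_l(s)$, for $1\leq i\leq\ell$ and $0\leq j<k_i$. Since the $p_i$ are pairwise coprime, $L$ is invertible on the whole ball. On the sphere, the columns in the $i$-th block of $R(F,b)L$ lie in $E_i$. Hence $R(A,b)=SQL^{-1}U^{-1}$, with $Q$ block diagonal. The maps $S,L,U$ are null-homotopic on the sphere, and any constant in $GL_N(\R)$ can be joined to a diagonal matrix. This proves the observation.

(b) Let $D=\diag(0,1,\dots,N)$ and $\mathbf 1=(1,\dots,1)^\top\in\R^{N+1}$. Let $v$ be the map from the closed $N$-ball onto the unit sphere $\mathbb S^N$ which collapses the boundary to $(1,0,\dots,0)^\top$. Over the ball, choose a continuous $(N+1)\times N$ matrix $G$ whose columns form an orthonormal basis of $v^\perp$. Put
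$$A=G^\top DG,\qquad B=[G^\top\mathbf 1\,|\,G^\top Dv].$$
This pair is controllable. Otherwise, as $A$ is symmetric, there would be a real $w\neq0$, orthogonal to $v$, $\mathbf 1$ and $Dv$, with $Dw=\lambda w+\tau v$ for some $\lambda,\tau\in\R$. Then $\tau=v^\top Dw=0$. So $w$ would be a multiple of a coordinate vector, contrary to $w\perp\mathbf 1$.

On the boundary, $Dv=0$, so $B=[b\,|\,0]$. There, $R(A,b)=G^\top G_0R_0$, where $G_0$ and $R_0$ are the values of $G$ and $R(A,b)$ at one boundary point. The map $G^\top G_0$ is a clutching function of the tangent bundle of $\mathbb S^N$. If there were a real group of size $k$ with $0<k<N$, the observation would split this bundle into bundles of ranks $k$ and $N-k$. Both would be orientable, since $\mathbb S^N$ is simply connected. Their Euler classes would lie in vanishing cohomology groups. By the product formula, the Euler class of the tangent bundle would be zero. But for even $N$ it is twice a generator, see \cite{MS}.

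(c) Take the disc from the proof of Lemma \ref{div}(b), with $n=1$, $g=1$ and $\nu=i$. On its boundary, $b_1=(x+iy)\oplus1$ and $b_2=0$. So $R(A,b_1)$ is a constant matrix multiplied by a rotation which makes one full turn about an axis. This loop is not contractible in $GL_3(\R)$, whereas every loop of invertible real diagonal matrices is. The observation now excludes three real groups.

(d) We may take $M=3$. Suppose there is a real group of size one, and let $w$ be a left eigenvector for its pole. Then $B^\top w\neq0$, and the line spanned by this vector is continuous on $\Sigma$. Since $\Sigma$ is simply connected, the line is spanned by a continuous map $\phi:\Sigma\to\mathbb S^2$.

For $B=bu^\top$ with $u\in\mathbb S^2$, we have $\phi(A,B)=\zeta(A,b)u$. The sign $\zeta$ does not depend on $u$ and is locally constant in $(A,b)$. From $bu^\top=(-b)(-u)^\top$ we get $\zeta(A,-b)=-\zeta(A,b)$. So $\zeta$ is not constant and, after replacing $\phi$ by $-\phi$ if necessary, $\zeta(A,b)=\sign\det R(A,b)$.

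Now let $A=\diag(1,\dots,N)$, and let each row of $B$ range over $\mathbb S^2$. All these pairs are controllable. Let $n_j$ be the degree of $\phi$ as a function of the $j$-th row. For $\tau\in\{-1,1\}^N$, the map $u\mapsto\phi(A,\tau u^\top)$ has degree $\sum_j\tau_jn_j$, because the antipodal map of $\mathbb S^2$ has degree $-1$. This map is also $u\mapsto\zeta(A,\tau)u$, and $\zeta(A,\tau)=\tau_1\cdots\tau_N$ by the Vandermonde formula. Hence
$$\tau_1n_1+\dots+\tau_Nn_N=\tau_1\cdots\tau_N\qquad\text{for all }\tau\in\{-1,1\}^N.$$
Multiplying by $\tau_1\cdots\tau_N$ and summing over $\tau$ gives $0=2^N$, a contradiction.
\end{proof}

\section{Conclusions}

For $N,M\geq2$, we have found all the spectra which continuous gain formulas can approximate on the whole set of controllable pairs. Each of them is approximated by Munteanu's gain, once we allow weights, complex shifts and a rank-one correction. Other real spectra can still be approached up to a shift of $M-1$ places. For instance, for equally spaced targets in an interval of length $L$, Theorem \ref{t1} keeps each pole within $(M-1)L/(N-1)+\eps$ of its target. We make no claim about the size or the numerical conditioning of these gains.

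The shift $M-1$ is optimal for $M=2$. When $M\geq3$ divides $N$, it is optimal among formulas which commute with orthogonal changes of the state and input coordinates, as ours do. Indeed, at a pair $(A_0\otimes I_M,\,b_0\otimes I_M)$ such a formula gives a matrix $F$ commuting with $I\otimes U$ for all orthogonal $U$, so that $\lambda_1=\lambda_M$. We have not determined the least shift among all continuous formulas when $M\geq3$.

\end{document}
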